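# How Many Dynamic Adaptation Gains Does Gradient Adaptation Need under Unmatched Uncertainties?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what online gain adjustment can achieve in the direct gradient adaptation law for smooth, time-invariant, linearly parameterized systems with a given family of control Lyapunov functions and feedbacks. Success is measured in the worst case over classes defined by two growth bounds. With $p\ge2$ parameters, a common gain succeeds exactly when one integral diverges. Individual gains that can be switched off succeed exactly when a second, larger integral diverges, and no matrix gain does better. Among gains built from at most $p$ fixed positive-semidefinite matrices, only individual gains in some basis improve on a common gain, and the improvement is lost if their ratios are bounded. Gains built from positive-definite matrices improve on it if and only if the matrices have the phase retrieval property. The least number of such matrices is $2p-O(\log p)$. The positive results use an auxiliary least-squares estimator to set the gains. The negative results hold even if the gains are chosen with knowledge of the true parameters.

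## I. Introduction

When uncertainty enters a nonlinear system outside the span of the input matrix, the control Lyapunov function (clf) generally depends on the unknown parameters. Every update of the estimate then moves the Lyapunov function, and this motion can destabilize the loop. Pomet and Praly [1] and Praly, Bastin, Pomet and Jiang [2] obtained global regulation under growth conditions, one of which involves only the clf [2, Prop. (375)], [3]. Adaptive clf's [4] instead build the effect of adaptation into the feedback. Event-triggered batch least squares [5] needs no growth condition, but replaces continuous adaptation by jumps.

Lopez and Slotine proposed keeping both the certainty-equivalence feedback and the classical gradient law, and adjusting only the adaptation gain. They first used one gain for all parameters [6], and later one gain per parameter [7]. Both papers state the same convergence guarantee, so the case for individual gains is qualitative. This leaves a basic question. Can individual gains stabilize a loop that no common gain can, and if so, how many adjustable gains are needed?

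The main contribution of this work is an exact worst-case answer over the growth classes of Definition 2, for smooth, time-invariant, disturbance-free systems with $p\ge2$ parameters. It has three parts.

1. Common and individual gains have different sharp thresholds, and the threshold of individual gains is optimal among all matrix gains.
2. Individual gains in some basis are the only arrangement of at most $p$ gains that passes the threshold of a common gain.
3. If each gain multiplies a positive-definite matrix, passing that threshold is equivalent to generalized phase retrieval [8]. About twice as many gains are then needed.

The growth conditions in [1]–[3] are sufficient conditions for particular controllers, whereas the lower bounds here apply to every gain signal of the given form. They also show that the convergence claims of [6], [7] need a further hypothesis (Remark 3).

*Notation:* The Euclidean norm and its induced matrix norm are $|\cdot|$, and $e_i$ is the $i$-th unit vector. The gradients of $V_\theta(x)$ are $\nabla_xV$ and $\nabla_\theta V$. The letter $C$ denotes a finite positive constant that may change between lines. Along a trajectory it may depend on the trajectory, but not on time.

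## II. Problem Formulation

We consider regulation to the origin of
$$\dot x=f(x)-\Delta(x)^\top\theta+B(x)u, \tag{1}$$
with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$ and unknown parameters $\theta\in\mathbb R^p$.

**Assumption 1.** The maps $f,\Delta,B$ are known and smooth, $x$ is measured, and $\theta$ is constant.

No bound on $\theta$ and no excitation are assumed. Throughout, $p$ is fixed, while $n$ and $m$ are arbitrary.

## III. Main Results

### A. Overview

We first sort parameter-dependent clf's by two growth rates. We then give one gain update law that attains both thresholds (Theorem 1), and construct systems on which no choice of gains goes further (Theorem 2). The comparison of gain structures then becomes an algebraic problem, treated in Theorem 3. Conceptually, the transient is paid for in proportion to the distance the estimate travels, so the best structures are those that can keep this distance finite.

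### B. Growth Classes of Unmatched Control Lyapunov Functions

**Definition 1** (cf. [6])**.** A *design* is a system (1) together with functions $V_\theta(x)$, $Q_\theta(x)$, $u_\theta(x)$, smooth on $\mathbb R^n\times\mathbb R^p$, such that
$$\nabla_xV_\theta^\top\,[f-\Delta^\top\theta+Bu_\theta]\le-Q_\theta . \tag{2}$$
Both $V_\theta$ and $Q_\theta$ are positive-definite in $x$, and radially unbounded uniformly for $\theta$ in compact sets. We call $V_\theta$ an *unmatched control Lyapunov function* (uclf).

The control is always $u=u_{\hat\theta}(x)$, and $V,Q$ without subscripts are evaluated at $(x,\hat\theta)$. The gradient law is
$$\dot{\hat\theta}=-\Gamma(t)\,\tau,\qquad \tau=\Delta(x)\nabla_xV. \tag{3}$$
By (2), the closed loop satisfies
$$\dot V\le-Q+\tau^\top(\hat\theta-\theta)+\nabla_\theta V^\top\dot{\hat\theta}. \tag{4}$$
The last term is the adaptation transient.

**Definition 2.** Let $\omega,\nu:[0,\infty)\to[1,\infty)$ be smooth and nondecreasing. A design belongs to the class $\mathcal D(\omega,\nu)$ if, for each compact set of estimates $\hat\theta$, there is $C$ such that for all $x$
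$$|\nabla_\theta V|\le C\,\omega(V),\qquad |\nabla_\theta V|\,|\tau|\le C\,\omega(V)\,\nu(V)\,Q. \tag{5}$$

Thus $\omega$ measures the sensitivity of the uclf to the parameters, and $\nu$ measures how far the uncertainty can outgrow the nominal decay. The two thresholds will be
$$\int_0^\infty\frac{dv}{\omega(v)\nu(v)}=\infty \tag{6}$$
and the less restrictive condition
$$\int_0^\infty\frac{dv}{\omega(v)}=\infty. \tag{7}$$

### C. Gain Architectures and Their Update Law

**Definition 3.** An *architecture* with $k$ gains is a list of symmetric positive-semidefinite $p\times p$ matrices $G_1,\dots,G_k$ whose sum $G$ is positive-definite. It allows the gain matrices
$$\Gamma(t)=\sum_{j=1}^k\gamma_j(t)G_j,\qquad\gamma_j(t)\ge0.$$
It *covers* a class if every design in the class has a causal rule, independent of $\theta$, that produces locally integrable gains with the following property. For all $\theta$, $x(0)$ and $\hat\theta(0)$, the solution of (1), (3) exists for all $t\ge0$, $\hat\theta$ is bounded, and $x\to0$.

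A common gain is the case $k=1$. An architecture is *individual* if $k=p$ and $G_j=v_jv_j^\top$ for a basis $v_1,\dots,v_p$. The standard basis gives the diagonal gain of [7].

An architecture has the *phase retrieval property* if there are no nonzero $\alpha,\beta\in\mathbb R^p$ with $\alpha^\top G_j\beta=0$ for all $j$. Equivalently, the numbers $z^\top G_jz$ determine every $z\in\mathbb R^p$ up to sign [8, Thm. 2.1].

The gains will be set using an auxiliary estimate $\vartheta$, obtained by least squares from the scalar equation for $\dot V$. Put
$$q=\frac{Q+e^{-t}}{4k+2},\qquad \lambda=\sqrt{q^2+|\tau|^2},\qquad \varepsilon=\Omega^\top\vartheta-(\xi-V),$$
where
$$\begin{aligned}
\dot\Omega&=-\lambda\Omega+\tau, &\Omega(0)&=0,\\
\dot\xi&=-\lambda(\xi-V)+\nabla_xV^\top(f+Bu)-\nabla_\theta V^\top\Gamma\tau, &\xi(0)&=V|_{t=0},\\
\dot\vartheta&=-(\lambda^2/q)\,P\,\Omega\,\varepsilon, &\vartheta(0)&=\hat\theta(0),\\
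\dot P&=-(\lambda^2/q)\,P\,\Omega\Omega^\top P, &P(0)&=I.
\end{aligned}\tag{8}$$
Fix any $\bar\gamma>0$ and a smooth nondecreasing $\sigma$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. The gain law is
$$\gamma_j=\bar\gamma\,\sigma\!\left(\frac{d^\top\tau}{q}\right)\sigma\!\left(\frac{b_j}{q}\right),\qquad d=\hat\theta-\vartheta,\quad b_j=d^\top G^{-1}G_j\tau. \tag{9}$$
The first factor permits adaptation only when the apparent parameter error $d$ is harmful. The second selects the gains that reduce this error. All gains stay in $[0,\bar\gamma]$, and the law does not use $\omega$ or $\nu$.

**Theorem 1.** *Consider a design in $\mathcal D(\omega,\nu)$ and an architecture. Suppose that either*

*(a) condition (6) holds, or*

*(b) condition (7) holds, and the architecture is individual or has the phase retrieval property.*

*Then, for all $\theta$, $x(0)$ and $\hat\theta(0)$, the solution of (1), (3), (8), (9) exists for all $t\ge0$, its states are bounded, and $x\to0$. In case (b), $\hat\theta$ has finite total variation.*

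*Proof.* The closed loop is a smooth differential equation. We work on its maximal interval $[0,t_*)$, and $L^1$ refers to this interval.

*Step 1: the auxiliary estimate.* From (1) and (8), $\frac{d}{dt}(\xi-V)=-\lambda(\xi-V)+\tau^\top\theta$. Hence $\xi-V=\Omega^\top\theta$ and $\varepsilon=\Omega^\top\tilde\vartheta$, where $\tilde\vartheta=\vartheta-\theta$. Since $\lambda\ge|\tau|$, we have $|\Omega|\le1$. The usual least-squares identities [9] are
$$P^{-1}=I+\int_0^t\frac{\lambda^2}{q}\Omega\Omega^\top,\qquad \tilde\vartheta=P\,\tilde\vartheta(0),\qquad \frac{d}{dt}\big(\tilde\vartheta^\top P^{-1}\tilde\vartheta\big)=-\frac{\lambda^2\varepsilon^2}{q}.$$
So $P$, $\vartheta$ and $\varepsilon$ are bounded, and $\lambda^2\varepsilon^2/q\in L^1$. Also $|\dot\vartheta|\le|\tilde\vartheta(0)|\operatorname{tr}(-\dot P)$, so $\dot\vartheta\in L^1$.

Differentiating $\varepsilon$ gives $\tau^\top\tilde\vartheta=\dot\varepsilon+\lambda\varepsilon-\Omega^\top\dot\vartheta$. Since $\lambda\varepsilon\le q+\lambda^2\varepsilon^2/(4q)$,
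$$\int_0^t\tau^\top\tilde\vartheta\le C+\int_0^tq. \tag{10}$$

*Step 2: the distance between the estimates.* Let $N=(d^\top G^{-1}d)^{1/2}$ and $W=\sum_j\gamma_jb_j$. Each term of $W$ is nonnegative. The maxima $b_*=\max_jb_j$ and $\gamma_*=\max_j\gamma_j$ are attained at a common index. Therefore
$$W\ge\gamma_*b_*,\qquad |\dot{\hat\theta}|\le C\gamma_*|\tau|,\qquad \frac12\frac{d}{dt}N^2=-W-d^\top G^{-1}\dot\vartheta. \tag{11}$$
The last identity gives $\dot N\le C|\dot\vartheta|$ almost everywhere. So $d$ and $\hat\theta$ are bounded, and integrating the identity gives $W\in L^1$. In particular, (5) holds along the trajectory with a single constant.

Note that $\sum_jb_j=d^\top\tau$. If $d^\top\tau\ge2kq$, then $b_*\ge d^\top\tau/k\ge2q$ and $\gamma_*=\bar\gamma$. In all cases, therefore, $d^\top\tau\le2kq+kW/\bar\gamma$. Insert $\hat\theta-\theta=d+\tilde\vartheta$ in (4), and use (10) and the definition of $q$, to obtain
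$$V(t)+\frac12\int_0^tQ\le C+\int_0^t|\nabla_\theta V|\,|\dot{\hat\theta}|. \tag{12}$$

*Step 3: the transient.* We claim that $|\nabla_\theta V||\dot{\hat\theta}|\le\psi(V)\,r(t)$ for some nonnegative $r\in L^1$, where $\psi=\omega\nu$ in case (a) and $\psi=\omega$ in case (b).

In case (a), $\gamma_*>0$ implies $b_*>q$, so $\gamma_*Q\le CW$. By (5) and (11),
$$|\nabla_\theta V||\dot{\hat\theta}|\le C\omega(V)\nu(V)\,\gamma_*Q\le C\omega(V)\nu(V)\,W.$$

In case (b) it suffices to show $\dot{\hat\theta}\in L^1$. For an individual architecture, write $d=\sum_jd_jv_j$ and $\tau_j=v_j^\top\tau$. The vectors $G^{-1}v_j$ form the dual basis, so $b_j=d_j\tau_j$. Also $\dot{\hat\theta}=-\sum_j\gamma_j\tau_jv_j$. Since $\gamma_j>0$ only if $d_j\tau_j>0$,
$$\frac{d}{dt}|d_j|\le-\gamma_j|\tau_j|+C|\dot\vartheta|\quad\text{a.e.}$$
Hence every $\gamma_j\tau_j$ is in $L^1$.

With the phase retrieval property, compactness of the unit spheres gives $\sum_j|b_j|\ge N|\tau|/C$. If $\gamma_*>0$, then $\sum_jb_j>0$, so $b_*\ge\frac1{2k}\sum_j|b_j|$. By (11), $W\ge N|\dot{\hat\theta}|/C$. Moreover $\dot{\hat\theta}=0$ when $N=0$. Thus
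$$\dot N\le-|\dot{\hat\theta}|/C+C|\dot\vartheta|\quad\text{a.e.},$$
and again $\dot{\hat\theta}\in L^1$.

*Step 4: convergence.* Following Bihari [10], let $Z(t)$ be the right side of (12). Then $V\le Z$ and $\dot Z\le\psi(Z)r$, so
$$\int_{Z(0)}^{Z(t)}\frac{dv}{\psi(v)}\le\int_0^{t_*}r<\infty.$$
By (6) or (7), $Z$ is bounded. Hence $x$ and $\xi$ are bounded, $t_*=\infty$, and $Q\in L^1$.

Let $\underline Q(x)$ be the minimum of $Q_{\hat\theta}(x)$ over a compact set containing all the estimates. It is continuous and positive-definite. Since $x$ and $\dot x$ are bounded, $\underline Q(x(t))$ is uniformly continuous as well as integrable. Barbalat's lemma gives $\underline Q(x(t))\to0$, so $x\to0$. ∎

*Remark 1.* Estimation from the Lyapunov equation is due to [1]. Growth conditions like (5), and their use with least squares, go back to [1]–[3], and part (a) is an integral version of such conditions. The new element is (9), which transfers the finite variation of least squares to an estimate that may move only according to (3).

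### D. Limits of Gain Adjustment

A design *defeats* a set $\mathcal K$ of matrices if there are an initial state, a nonempty open set of initial estimates and a time $t_e>0$ with the following property. For $\theta=0$ and every locally integrable $\Gamma(t)\in\mathcal K$, the solution of (1), (3) satisfies
$$|x(t)|=\frac1{t_e-t}$$
for as long as it exists. The gain may be unbounded, noncausal, and chosen with knowledge of $\theta$.

**Theorem 2.** *(a) If (7) fails, some design in $\mathcal D(\omega,\nu)$ defeats the set of all $p\times p$ matrices.*

*(b) If (6) fails and $\alpha,\beta\in\mathbb R^p$ are linearly independent, some design in $\mathcal D(\omega,\nu)$ defeats the set of symmetric matrices with*
$$\alpha^\top\Gamma\beta=0,\qquad0\le\alpha^\top\Gamma\alpha\le\beta^\top\Gamma\beta. \tag{13}$$

Both parts use the system
$$\dot s=u_1,\qquad\dot w=u_2,\qquad\dot y=-y-a(s)\theta, \tag{14}$$
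with $x=(s,w,y)\in\mathbb R\times\mathbb R\times\mathbb R^p$. The next lemma lets us prescribe $V=s+H$ and the direction $T$ of $\tau$ along the $s$-axis. It is proved in the Appendix.

**Lemma 1.** *Let $H(s,\hat\theta)\in\mathbb R$, $T(s,\hat\theta)\in\mathbb R^p$ and $A(s)>0$ be smooth for $s>1$, with $|\nabla_\theta H|\le C\omega(s)$ and $|\nabla_\theta T|\le C$. Let $R\subset[4,\infty)\times\mathbb R^p$ be a closed set on which $1\le H\le5$ and*
$$\partial_sH-A\,\hat\theta^\top T+A\,|T|/\nu(s)\le-2. \tag{15}$$
*Then there are a smooth $a\ge0$ and a design for (14) in $\mathcal D(\omega,\nu)$ such that $u_{\hat\theta}=(s^2,0)$ and $\tau=aT$ whenever $w=0$, $y=0$ and $(s,\hat\theta)\in R$.*

*Proof of Theorem 2.* Take $\theta=0$ and $x(0)=(s_0,0,0)$. Suppose the solution of
$$\dot s=s^2,\qquad\dot{\hat\theta}=-a(s)\,\Gamma(t)\,T(s,\hat\theta) \tag{16}$$
stays in $R$. By Lemma 1 and uniqueness of Carathéodory solutions, it gives the closed-loop solution, with $w=0$, $y=0$ and $s=1/(t_e-t)$ for $t_e=1/s_0$. It remains to choose data satisfying Lemma 1 for which (16) cannot leave $R$.

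*(a)* Let $g=\hat\theta_1-2-\int_s^\infty dv/\omega(v)$ and $\zeta=3\omega(s)g$. Choose $s_0=4$ and
$$T=g\,e_1,\qquad H=3-\tanh\zeta,\qquad A=9\omega(s),\qquad R=\{s\ge4,\ g\ge0\}.$$
The bounds on $H$, $\nabla_\theta H$ and $\nabla_\theta T$ are immediate. On $R$ we have $\partial_s\zeta=3\omega'g+3\ge3$, $\hat\theta^\top T\ge2g$ and $|T|/\nu\le g$. So the left side of (15) is at most
$$-3(1-\tanh^2\zeta)-3\zeta\le-3.$$
Along (16), $\dot g=-a\Gamma_{11}g+s^2/\omega(s)$. Hence $g(0)>0$ implies $g(t)>0$, whatever $\Gamma$ is.

*(b) Reduction.* By (a) we may assume (7). Then $\Lambda'=\omega(\Lambda)$, $\Lambda(0)=0$, defines a diffeomorphism of $[0,\infty)$. The function $\bar\nu=\nu\circ\Lambda$ satisfies $\int_0^\infty dv/\bar\nu=\int_0^\infty dv/(\omega\nu)<\infty$.

Replacing $(V,Q)$ by $(\Lambda(V),\Lambda'(V)Q)$ maps $\mathcal D(1,\bar\nu)$ into $\mathcal D(\omega,\nu)$. It multiplies $\tau$ by a positive continuous factor, which can be absorbed in $\Gamma(t)$ without affecting (13). We may therefore assume $\omega\equiv1$ and $\int_0^\infty dv/\nu<\infty$. After a common scaling, $|\alpha|,|\beta|\le1$.

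*Construction.* Let $\delta(s)=\int_{s-1}^sdv/\nu(v)$. Then
$$1/\nu(s)\le\delta(s)\le1/\nu(s-1),\qquad-1/\nu(s-1)\le\delta'(s)\le0.$$
So we can choose $s_0\ge4$ such that $\delta\le1/100$ and $|\delta'|\le1/10$ on $[s_0,\infty)$, and $\int_{s_0}^\infty\delta\le1/2000$. Let $\varphi(s)$ be a primitive of $1/\delta$, and put
$$c=10\,\delta\sin\varphi,\qquad z_1=\alpha^\top\hat\theta,\qquad z_2=\beta^\top\hat\theta,\qquad g=z_2-cz_1.$$
Choose
$$T=g\,(\beta-c\alpha),\qquad H=3+\tfrac52\delta\sin2\varphi+g\cos\varphi,\qquad A=\delta^{-2},$$
$$R=\{s\ge s_0,\ 1\le z_1\le2,\ |z_2|\le\tfrac12\}.$$
Since $|c|\le10$ for all $s>1$, the gradients $\nabla_\theta H$ and $\nabla_\theta T$ are bounded. On $R$ we have $|c|\le1/10$, $|c'|\le11$, $|g|\le1$ and $1\le H\le5$. Direct differentiation gives
$$\partial_sH=-5-10(z_1-1)\cos^2\varphi-\tfrac52(2z_1-1)\,\delta'\sin2\varphi-\frac g\delta\sin\varphi.$$
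Write $\zeta=|g|/\delta$. On $R$,
$$\partial_sH\le-\tfrac{17}4+\zeta,\qquad A\,\hat\theta^\top T=\zeta^2,\qquad A|T|/\nu\le2\zeta.$$
Since $3\zeta-\zeta^2\le9/4$, inequality (15) holds.

*Confinement.* Let $|z_1(0)-\frac32|<\frac14$ and $|z_2(0)|<\frac12$. This is a nonempty open set of estimates because $\alpha,\beta$ are independent. By (13) and (16),
$$\dot z_1=a\,g\,c\;\alpha^\top\Gamma\alpha,\qquad\dot z_2=-a\,g\;\beta^\top\Gamma\beta,\qquad|\dot z_1|\le10\,\delta\,|\dot z_2|.$$
Consider the solution up to its first exit from $R$. If $|z_2|>1/5$, then $g$ has the sign of $z_2$. Hence $|z_2|\le\max\{|z_2(0)|,1/5\}<1/2$.

In $\dot g=\dot z_2-c\dot z_1-c'z_1\dot s$, the first two terms are nonpositive multiples of $g$. As $\delta$ is nonincreasing,
$$\frac d{dt}\big(\delta|g|\big)\le-\delta\,|\dot z_2|+22\,\delta\,\dot s\quad\text{a.e.}$$
Integration gives
$$|z_1(t)-z_1(0)|\le10\int_0^t\delta|\dot z_2|\le10\Big(\frac1{100}+\frac{22}{2000}\Big)<\frac14.$$
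Neither $z_1$ nor $z_2$ reaches its limit in $R$, so there is no exit. ∎

The mechanism in (b) is the following. The set where $\tau$ vanishes oscillates with amplitude of order $\delta$. During one oscillation $s$ rises by order $\delta$, while the erroneous coordinate $z_1$ can change only by order $\delta^2$. The total correction available is of order $\int_{s_0}^\infty\delta$, which is too small when (6) fails.

*Remark 2.* A diagonal gain with $0\le\gamma_1\le\kappa\gamma_2$ satisfies (13) for $\alpha=e_1/\sqrt\kappa$ and $\beta=e_2$. So for $p\ge2$, individual gains confined between a positive floor and a ceiling, both fixed in advance, cover no class beyond (6). The two implementable update laws of [7] keep their gains in such a range.

*Remark 3.* Theorem 2(a), for instance with $\omega=1+v^2$, shows that a uclf and a feedback satisfying (2) do not by themselves let any gain law for (3) guarantee convergence. Thus [6, Thm. 1] and [7, Thms. 1, 2] need a further hypothesis. Their proofs presume that the gain dynamics have a solution for all time, whereas a gain can be driven to its floor in finite time. Projection onto a known parameter set does not help. With nonnegative diagonal gains only $\hat\theta_1$ moves in our example, and it stays in $[2,\hat\theta_1(0)]$, so projection onto a large ball is never active.

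*Remark 4.* Theorem 2 concerns the law (3) applied to a given design. The system (14) itself can be stabilized by other designs.

### E. Counting the Gains

Call an architecture *weak* if it covers $\mathcal D(\omega,\nu)$ exactly when (6) holds, and *strong* if it does so exactly when (7) holds. By Theorems 1(a) and 2(a), every architecture lies between these two extremes.

**Theorem 3.** *In each of the following cases an architecture is strong if the stated condition holds, and weak otherwise.*

*(a) If $k\le p$: it is individual.*

*(b) If every $G_j$ is diagonal: it contains a positive multiple of each $e_ie_i^\top$.*

*(c) If every $G_j$ is positive-definite: it has the phase retrieval property.*

*Proof.* Each condition makes the architecture strong by Theorem 1(b). In (b), the unused gains are set to zero.

For the converse, call nonzero $\alpha,\beta$ a *tied pair* if, for every $j$,
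$$\alpha^\top G_j\beta=0\qquad\text{and}\qquad\beta^\top G_j\beta=0\ \Rightarrow\ \alpha^\top G_j\alpha=0.$$
Such vectors are independent because $\alpha^\top G\beta=0$. After shrinking $\alpha$, every $G_j$ satisfies (13), and hence so does every allowed gain. By Theorem 2(b), an architecture with a tied pair is weak. We show that a tied pair exists whenever the condition fails.

*(c)* Any pair violating the phase retrieval property is tied, since $\beta^\top G_j\beta>0$ for all $j$.

*(b)* Suppose no $G_j$ is a positive multiple of $e_ie_i^\top$. Then $p\ge2$. The vectors $\alpha=e_i$ and $\beta=\sum_{l\ne i}e_l$ are tied, because $\beta^\top G_j\beta=0$ forces $G_j=0$.

*(a)* Assume that $k\le p$ and that no tied pair exists. We show by induction on $p$ that the architecture is individual.

Let $U$ be the complement of the union of the kernels of the nonzero $G_j$. It is nonempty. For $\beta\in U$ the vectors $G_j\beta$ span $\mathbb R^p$, since any nonzero $\alpha$ orthogonal to them would give a tied pair. Hence $k=p$ and all $G_j$ are nonzero. This settles $p=1$, so let $p\ge2$.

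We first show that some $G_j$ has rank one. Define
$$F:\mathbb R^p\to\mathbb R^p,\qquad F(\beta)=(\beta^\top G_1\beta,\dots,\beta^\top G_p\beta).$$
This map is proper because its components sum to $\beta^\top G\beta$. For a smooth proper map of $\mathbb R^p$ to itself, the number of preimages counted with the sign of the Jacobian is the same at all regular values [11, §4]. Here that number is zero, since $F$ omits every point with a negative coordinate.

The Jacobian $2^p\det[G_1\beta,\dots,G_p\beta]$ does not vanish on $U$. If all $G_j$ had rank at least two, $U$ would be the complement of finitely many subspaces of codimension at least two. It would then be connected, and the Jacobian would have one sign on it. For $\beta\in U$, all coordinates of $F(\beta)$ are positive, so all its preimages lie in $U$. Thus $F(\beta)$ would be a regular value with nonzero count, a contradiction.

We may therefore assume $G_1=v_1v_1^\top$. The quadratic forms $G_2,\dots,G_p$, restricted to $v_1^\perp$, form an architecture in dimension $p-1$. A tied pair for it would be tied for the original architecture. By induction, each restriction has rank one.

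For $j\ge2$, pick $\eta\in v_1^\perp$ with $\eta^\top G_j\eta=1$ and set $v_j=G_j\eta$. The matrix $G_j-v_jv_j^\top$ is positive-semidefinite by the Cauchy–Schwarz inequality, and its quadratic form vanishes on $v_1^\perp$. Hence
$$G_j=v_jv_j^\top+t_jv_1v_1^\top,\qquad t_j\ge0.$$
Since $G$ is positive-definite, $v_1,\dots,v_p$ is a basis. Let $v_1^*,\dots,v_p^*$ be its dual basis. If some $t_j>0$, then $\alpha=v_j^*$ and $\beta=v_1^*$ are tied: we have $G_i\alpha=0$ for $i\ne j$, while $\alpha^\top G_j\beta=0$ and $\beta^\top G_j\beta=t_j$. So all $t_j$ vanish, and the architecture is individual. ∎

In case (c), every nonzero $\Gamma(t)$ has condition number at most the largest condition number of the $G_j$. The next result gives the price of this conditioning.

**Corollary 1.** *The least number of gains in a strong architecture is $p$. The least number $k_p$ in a strong architecture of positive-definite matrices satisfies*
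$$2p-O(\log p)\le k_p\le2p-1,$$
*and $k_p=2p-1$ when $p=2^i+1$ for an integer $i\ge1$.*

*Proof.* The first claim follows from Theorem 3(a). The lower bounds on $k_p$ follow from Theorem 3(c) and the theorem of Wang and Xu quoted in the Appendix.

For the upper bound, let $E_l$, $1\le l\le2p-1$, have ones in the entries $(i,j)$ with $i+j=l+1$ and zeros elsewhere. The numbers $\alpha^\top E_l\beta$ are the coefficients of the product of the polynomials with coefficient vectors $\alpha$ and $\beta$. They all vanish only if $\alpha=0$ or $\beta=0$. The span of the $E_l$ contains the Hilbert matrix, which is positive-definite, so it has a basis of positive-definite matrices. That basis has the phase retrieval property, which depends only on the span. ∎

## IV. Examples

The gap between (6) and (7) contains familiar designs. Let $V_\theta=x^\top M_\theta x$, let $Q_\theta$ be a positive constant multiple of $V_\theta$, and let $|\Delta(x)|\le C(1+|x|)^\kappa$ with $\kappa\ge1$. Then (5) holds with
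$$\omega=1+v,\qquad\nu=(1+v)^{(\kappa-1)/2}.$$
For $\kappa=1$ every architecture covers this class. For $\kappa>1$, condition (7) holds and (6) fails. When $p\ge2$, the class then contains a design, not claimed to be quadratic, that individual gains regulate globally and that defeats all scalar gains $\gamma(t)I$.

For $p=2$ and $0<\epsilon<1$, Theorem 3 gives the following.

| Architecture | Type |
|---|---|
| $I$ | weak |
| $\operatorname{diag}(1,0),\ \operatorname{diag}(0,1)$ | strong |
| $\operatorname{diag}(1,0),\ I$ | weak |
| $\operatorname{diag}(1,\epsilon),\ \operatorname{diag}(\epsilon,1)$ | weak |
| $\operatorname{diag}(1,\epsilon),\ \operatorname{diag}(\epsilon,1),\ \left[\begin{smallmatrix}1&\epsilon\\ \epsilon&1\end{smallmatrix}\right]$ | strong |

The two dynamic gains simulated in [7] lie between $0.1$ and $1$, so they are allowed by the fourth row with $\epsilon=0.1$. The optimal threshold can be reached either by letting each gain vanish separately or by adding a third gain that couples the two parameters.

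## V. Conclusion

Over the growth classes considered here, individual adaptation gains are strictly more powerful than a common gain when $p\ge2$, and as powerful as an arbitrary matrix gain. Up to a change of basis they are the only smallest architecture with this power. With positive-definite matrices the same power is equivalent to phase retrieval and takes about $2p$ gains.

For architectures with more than $p$ matrices that are neither all diagonal nor all positive-definite, our results give sufficient conditions for each type but no full classification. We also leave open whether (7) can be attained without an auxiliary estimator, and how the gain law behaves under noise.

## Appendix

*Proof of Lemma 1.* Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=0$ for $s\le2$ and $\chi=1$ for $s\ge3$. Let $\ell$ be smooth and even, with $\ell(r)=r^2$ near $0$, $\ell(r)=|r|$ for $|r|\ge1$, and $\ell'(r)>0$ for $r>0$. Then $\ell'$ is bounded and $L=\ell/\ell'$ extends smoothly through $0$. Define
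$$a=\chi s^2A,\qquad h=\chi\Big[H+\sum_{i=1}^pT_i\sin y_i\Big],\qquad V=\ell(s)+|y|^2+\ell(w+h),$$
with $a=h=0$ for $s\le2$.

If $V=0$, then $s=0$, $y=0$, $h=0$ and $w=0$. If $V$ and $\hat\theta$ are bounded, so are $s$ and $y$, hence $h$, and hence $w$. So $V$ is positive-definite and radially unbounded as required.

For (14), $\tau=a\nabla_yV$. Set $Q=V$ for $s<2$ and
$$Q=\sqrt{V^2+|\tau|^2/\nu(s)^2}\qquad\text{for }s>1.$$
The two definitions agree on their overlap, so $Q$ is smooth. It satisfies $Q\ge V$ and vanishes at $x=0$. For $s\le2$ we have $\nabla_\theta V=0$. For $s\ge2$ we have $V\ge s$, and therefore
$$|\nabla_\theta V|\le C\omega(s)\le C\omega(V),\qquad|\tau|\le\nu(s)Q\le\nu(V)Q.$$
This proves (5).

Let $\mathcal L(u)$ denote the left side of (2) with parameter $\hat\theta$ and input $u$. Define a smooth feedback $u^0$ by
$$\begin{aligned}
u_1^0&=-L(s)+2a\,y^\top\hat\theta-(Q-V),\\
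u_2^0&=-L(w+h)-u_1^0\,\partial_sh+\nabla_yh^\top(y+a\hat\theta).
\end{aligned}$$
Under this feedback, the derivative of $w+h$ along the model with parameter $\hat\theta$ is $-L(w+h)$. Also $\ell'(s)=1$ wherever $a\ne0$ or $Q\ne V$. Hence
$$\mathcal L(u^0)=-\ell(s)-2|y|^2-\ell(w+h)-(Q-V)\le-Q.$$

Now let $u^1=(s^2,0)$, and let $R'$ be the closed set where $w=0$, $y=0$ and $(s,\hat\theta)\in R$. On $R'$,
$$V=s+H,\qquad\partial_sV=1+\partial_sH,\qquad\nabla_yV=T,\qquad\tau=s^2AT.$$
By (15) and $s\ge4$, on this set
$$\mathcal L(u^1)+Q\le s^2\Big(1+\partial_sH-A\,\hat\theta^\top T+\frac{A|T|}{\nu(s)}\Big)+V\le-s^2+s+5<0.$$
Thus $R'$ lies in the open set $O=\{\mathcal L(u^1)<-Q\}$. Choose a smooth $\mu(x,\hat\theta)\in[0,1]$ equal to $1$ on $R'$ and to $0$ outside $O$. Since $\mathcal L$ is affine in $u$, the feedback $u_{\hat\theta}=\mu u^1+(1-\mu)u^0$ satisfies (2) everywhere and equals $u^1$ on $R'$. ∎

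**Theorem 4** (Wang and Xu [8, Secs. 1.3 and 5])**.** *Let $\mathfrak m(p)$ be the least number of real symmetric $p\times p$ matrices with the phase retrieval property. Then $2p-O(\log p)\le\mathfrak m(p)\le2p-1$, and $\mathfrak m(p)=2p-1$ when $p=2^i+1$ for an integer $i\ge1$.*

Its lower bounds come from non-embedding theorems for real projective spaces.

## References

[1] J.-B. Pomet and L. Praly, "Adaptive nonlinear regulation: Estimation from the Lyapunov equation," *IEEE Transactions on Automatic Control*, vol. 37, no. 6, pp. 729–740, 1992.

[2] L. Praly, G. Bastin, J.-B. Pomet, and Z. P. Jiang, "Adaptive stabilization of nonlinear systems," in *Foundations of Adaptive Control* (P. V. Kokotović, ed.), Springer, 1991.

[3] L. Praly, "Towards an adaptive regulator: Lyapunov design with a growth condition," in *Proc. 30th IEEE Conference on Decision and Control*, 1991.

[4] M. Krstić and P. V. Kokotović, "Control Lyapunov functions for adaptive nonlinear stabilization," *Systems & Control Letters*, vol. 26, no. 1, pp. 17–23, 1995.

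[5] I. Karafyllis, M. Kontorinaki, and M. Krstic, "Adaptive control by regulation-triggered batch least-squares estimation of non-observable parameters," arXiv:1811.10833.

[6] B. T. Lopez and J.-J. E. Slotine, "Universal adaptive control of nonlinear systems," arXiv:2012.15815.

[7] B. T. Lopez and J.-J. Slotine, "Dynamic adaptation gains for nonlinear systems with unmatched uncertainties," arXiv:2311.05082.

[8] Y. Wang and Z. Xu, "Generalized phase retrieval: Measurement number, matrix recovery and beyond," arXiv:1605.08034.

[9] P. A. Ioannou and J. Sun, *Robust Adaptive Control*. Dover, 2012.

[10] I. Bihari, "A generalization of a lemma of Bellman and its application to uniqueness problems of differential equations," *Acta Mathematica Academiae Scientiarum Hungaricae*, vol. 7, pp. 81–94, 1956.

[11] R. Bott and L. W. Tu, *Differential Forms in Algebraic Topology*. Springer, 1982.
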